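# THE VISCOSITY METHOD WITH TWO PROJECTION STEPS AT THE CRITICAL COCOERCIVITY CONSTANT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yuan's viscosity algorithm, built from two projection steps and a $W$-mapping, converges strongly for a relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz mapping $A$ when $v>u\mu^2$. We study the critical case $v=u\mu^2$ and, more generally, solvable monotone Lipschitz variational inequalities in a Hilbert space. Without the $W$-mapping, and under explicit smallness and regularity conditions on the parameters, the iterates still converge strongly. However, their limit $q$ need not be the usual viscosity solution. It is determined by $\langle (I-f)q,(I+sA)p-(I+sA)q\rangle\ge0$ for all solutions $p$, where $s$ is the limiting size of the first step. The coefficient $\alpha$ of the contraction $f$ must satisfy $\alpha\sqrt{1+s^2\mu^2}<1$, and this bound is sharp. With the $W$-mapping, on a constraint set of finite dimension at least two, constant steps and weights that guarantee convergence to a common solution exist if and only if the set is affine.

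*Key words and phrases.* monotone variational inequality; relaxed cocoercive mapping; viscosity method; sunny retraction; $W$-mapping.

## 1. INTRODUCTION

Let $C\neq\emptyset$ be a closed convex set in a real Hilbert space $H$, with metric projection $P_C$. For $A:C\to H$, write $\Sigma=VI(C,A)$ for the set of all $p\in C$ such that

$$\langle Ap,z-p\rangle\ge0,\qquad\forall z\in C.\tag{1.1}$$

Given $u,v>0$, the mapping $A$ is called relaxed $(u,v)$-cocoercive if

$$\langle Ax-Ay,x-y\rangle\ge-u\|Ax-Ay\|^2+v\|x-y\|^2,\qquad\forall x,y\in C.$$

Let $T_1,\dots,T_N:C\to C$ be nonexpansive, with fixed point sets $F(T_i)$, and put $\Omega=\Sigma\cap\bigcap_iF(T_i)$. Weights $\lambda_{n,k}\in(0,1)$ define the $W$-mapping $W_n=U_{n,N}$ through $U_{n,0}=I$ and $U_{n,k}=\lambda_{n,k}T_kU_{n,k-1}+(1-\lambda_{n,k})I$. Following Iiduka and Takahashi [5], Yuan [12] considered, for a contraction $f:C\to C$, the scheme

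$$\begin{cases}y_n=P_C(x_n-s_nAx_n),\qquad \rho_n=P_C(y_n-r_nAy_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_n\rho_n.\end{cases}\tag{1.2}$$

In [12], $\Omega\ne\emptyset$, the mapping $A$ is relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz with $v>u\mu^2$, and the steps are smaller than $2(v-u\mu^2)/\mu^2$. Under further control conditions, $\{x_n\}$ is shown to converge strongly to $q=P_\Omega f(q)$.

The inequality $v>u\mu^2$ makes $A$ strongly monotone, so $\Sigma$ is a single point (compare [9]) and $f$ has nothing to select. At $v=u\mu^2$ the mapping is still monotone and there may be many solutions, but the permitted range of steps is empty. This suggests a question: *can (1.2) converge when $v=u\mu^2$, and which solution does it then select?*

For monotone Lipschitz mappings, anchored extragradient methods converge to the metric projection of the anchor; see, for example, [6]. Scheme (1.2) is not of that type, because its second step starts from $y_n$ and not from $x_n$. For $\alpha_n=0$, $W_n=I$ and $r_n=s_n$, it is the projected two-step Lookahead method [13, 2]. Pethick, Xie and Cevher [8] proved convergence of that method for unconstrained cohypomonotone Lipschitz problems. Sanyal et al. [10] studied $k$ unprojected steps and the threshold $1-1/k$ for the averaging weight. These two results involve neither projections nor a viscosity term.

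We answer the question for all monotone Lipschitz mappings. Theorem 3.1 treats $W_n=I$, with small steps, a restricted weight $\gamma_n$, $s_n\to s$ and $\alpha\sqrt{1+s^2\mu^2}<1$. The iterates converge strongly to the unique $q\in\Sigma$ with

$$\langle (I-f)q,\ (I+sA)p-(I+sA)q\rangle\ge0,\qquad\forall p\in\Sigma.\tag{1.3}$$

Thus the limit depends on the first step size but not on the second. For a bilinear zero-sum game and $f\equiv w$, it is $P_\Sigma(w-sAw)$ instead of $P_\Sigma w$. Theorem 3.2 shows that the $W$-mapping can be kept when $C$ is affine, and that with constant steps and weights it cannot be kept on any other set of finite dimension at least two. Corollary 3.3 restores the mappings $T_i$ on arbitrary sets by moving them inside the projections.

## 2. PRELIMINARIES

In this section $A:C\to H$ is monotone and $\mu$-Lipschitz, and $\Sigma\ne\emptyset$. By Minty's lemma, $p\in C$ lies in $\Sigma$ exactly when $\langle Az,z-p\rangle\ge0$ for all $z\in C$. In particular, $\Sigma$ is closed and convex. For $y\in C$,

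$$y=P_Cx\iff\langle x-y,z-y\rangle\le0,\quad\forall z\in C.\tag{2.1}$$

By monotonicity, $I-sA$ is Lipschitz with constant $\Lambda_s=\sqrt{1+s^2\mu^2}$ for every $s>0$.

We start with a variant of lemmas of Xu [11] and of He and Yang [4].

**Lemma 2.1.** *Let $a_n,e_n\ge0$, $c>0$, $b\ge0$, $0<\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let $\{b_n\}$ be bounded. Suppose that*
$$a_{n+1}\le(1-c\alpha_n)a_n-e_n+\alpha_nb_n$$
*for large $n$, and that $\limsup_kb_{n_k}\le b$ whenever $e_{n_k}\to0$. Then $\limsup a_n\le b/c$.*

*Proof.* Let $b'>b$. If $b_n-e_n/\alpha_n>b'$ along a subsequence, then $e_n\to0$ and $b_n>b'$ along it, which is excluded. So $a_{n+1}-b'/c\le(1-c\alpha_n)(a_n-b'/c)$ for large $n$, and $\limsup a_n\le b'/c$. $\square$

Part (iii) of the next lemma uses Brezis' pseudomonotonicity argument [1].

**Lemma 2.2.** *Let $w\in C$.*

(i) *$\langle Ap,q-p\rangle=0$ for all $p,q\in\Sigma$.*

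(ii) *The function $p\mapsto\langle Ap,w-p\rangle$ is concave on $\Sigma$.*

(iii) *Let $x_n\in C$, $x_n\rightharpoonup p$, $\inf s_n>0$ and $x_n-P_C(x_n-s_nAx_n)\to0$. Then $p\in\Sigma$, and $\limsup\langle Ax_n,w-q\rangle\le\langle Ap,w-q\rangle$ for every $q\in\Sigma$.*

*Proof.* (i) We have $0\le\langle Ap,q-p\rangle\le\langle Aq,q-p\rangle\le0$.

(ii) Let $p=\theta_1p_1+\theta_2p_2$ be a convex combination in $\Sigma$, and put $z_t=p+t(w-p)$ for $0<t<1$. By (i),
$$\langle Az_t,z_t-p_i\rangle\ge\langle Ap_i,z_t-p_i\rangle=t\langle Ap_i,w-p_i\rangle.$$
Averaging gives $\langle Az_t,w-p\rangle\ge\sum_i\theta_i\langle Ap_i,w-p_i\rangle$. Let $t\downarrow0$.

(iii) By (2.1), $\limsup\langle Ax_n,x_n-z\rangle\le0$ for all $z\in C$. Monotonicity and Minty's lemma give $p\in\Sigma$. For $z\in\Sigma$ these inner products are nonnegative, so they tend to $0$. Hence $\langle Ax_n,p-q\rangle\to0$ and, with $z_t$ as above,
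$$t\langle Ax_n,w-p\rangle=\langle Ax_n,z_t-x_n\rangle+o(1)\le\langle Az_t,z_t-x_n\rangle+o(1)\to t\langle Az_t,w-p\rangle.$$
Divide by $t$, let $t\downarrow0$, and use (i). $\square$

We now introduce the retraction that takes the place of $P_\Sigma$.

**Lemma 2.3.** *For $s>0$ and $w\in C$, there is exactly one point $q=Q_sw\in\Sigma$ such that*
$$\langle q-w,(I+sA)p-(I+sA)q\rangle\ge0,\qquad\forall p\in\Sigma.\tag{2.2}$$
*It minimizes $\frac12\|p-w\|^2-s\langle Ap,w-p\rangle$ over $\Sigma$. Moreover:*

(i) *$Q_s$ is a $\Lambda_s$-Lipschitz retraction of $C$ onto $\Sigma$. It is sunny, that is, $Q_s(q+t(w-q))=q$ whenever $t\ge0$ and $q+t(w-q)\in C$.*

(ii) *If $\langle Ax-Ay,x-y\rangle=0$ on $C$, as for bilinear zero-sum games, then $Q_s=P_\Sigma(I-sA)$.*

(iii) *If $A$ is constant on $\Sigma$, then $Q_s=P_\Sigma$ on $C$. The converse holds when $\dim H<\infty$ and $\operatorname{int}C\neq\emptyset$.*

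*Proof.* The function $h(p)=-s\langle Ap,w-p\rangle$ is continuous and convex on $\Sigma$. So there is a unique minimizer $q$, characterized by $\langle q-w,p-q\rangle+h(p)-h(q)\ge0$ for all $p\in\Sigma$. By Lemma 2.2(i), $h(p)-h(q)=s\langle q-w,Ap-Aq\rangle$, and this gives (2.2).

(i) It is immediate from (2.2) that $Q_s$ is a sunny retraction. Let $q'=Q_sw'$ and $k=(I+sA)q-(I+sA)q'$. Adding the two inequalities (2.2) gives $\langle q-q',k\rangle\le\langle w-w',k\rangle$. Since $Aq-Aq'\perp q-q'$, the left side equals $\|q-q'\|^2$, and $\|k\|\le\Lambda_s\|q-q'\|$.

(ii) Here $h(p)=s\langle Aw,p-w\rangle$, and we complete the square.

(iii) The first assertion follows from (2.2). For the converse, let $M$ be the affine hull of $\Sigma$, let $Y=(M-M)^\perp$, and let $q\in\operatorname{ri}\Sigma$. Since $P_M(\operatorname{int}C)=\operatorname{ri}P_M(C)\supset\operatorname{ri}\Sigma$, some $z_0\in Y$ satisfies $q+z_0\in\operatorname{int}C$.

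For $p\in\Sigma$ near $q$ and $z\in Y$ near $z_0$, we have $Q_s(p+z)=P_\Sigma(p+z)=p$. Applying (2.2) at two such points $p,p'$ gives $\langle z,Ap-Ap'\rangle=0$ for all these $z$. By Lemma 2.2(i), $Ap-Ap'\in Y$, so $Ap=Ap'$. Thus $A$ is locally constant on $\operatorname{ri}\Sigma$, and hence constant on $\Sigma$. $\square$

If $C=H$, or if $A$ is cocoercive as in [5], then $A$ is constant on $\Sigma$. This is why $Q_s$ does not appear in those settings.

Next we study the two projection steps. Fix $a>0$. In the rest of this section, $x\in C$, $r,s\ge a$, $S=r+s$ and $L=S\mu\le1/20$. The letter $K$ denotes positive constants depending only on $a$ and $\mu$. Put
$$y=P_C(x-sAx),\quad\rho=P_C(y-rAy),\quad\xi=\frac{x-y}s,\quad\eta=\frac{y-\rho}r,$$
$$d=x-\rho=s\xi+r\eta,\qquad D=\|d\|,\qquad t=\langle\xi-\eta,\eta\rangle,\qquad e=s\mu\|\xi\|\|\eta\|.$$
Define
$$\varphi(x)=\langle Ax,x-y\rangle-\tfrac s2\|\xi\|^2,\qquad\chi(x)=\langle Ax,y-\rho\rangle+\tfrac s2\|\xi\|^2,\qquad\psi(x)=S\chi(x)+D^2,$$
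and let $g_p(x)=\langle Ap,x-p\rangle\ge0$ for $p\in\Sigma$. The function $\varphi$ is Fukushima's regularized gap function [3]. A term like $g_p$ also occurs in the Lyapunov function of Malitsky [7]. By (2.1),

$$\langle Ax-\xi,z-y\rangle\ge0,\qquad\langle Ay-\eta,z-\rho\rangle\ge0,\qquad\forall z\in C.\tag{2.3}$$

Taking $z=x$ gives $\langle Ax-\xi,\xi\rangle\ge0$, so $\varphi\ge0$.

**Lemma 2.4.** *For every $p\in\Sigma$,*
$$\|\eta\|^2-e\le\langle Ay,\eta\rangle-e\le\langle Ax,\eta\rangle\le\|\eta\|^2+t,\tag{2.4}$$
$$\max\{s\|\xi\|,r\|\eta\|\}\le\frac D{\sqrt{1-L^2}},\qquad S\|\eta\|\le1.06D,\qquad S^2e\le1.1LD^2,\tag{2.5}$$
$$\langle\xi,x-p\rangle\ge g_p(x)-s\langle Ax-\xi,\xi\rangle,\qquad\langle\eta,y-p\rangle\ge-r(t+e),\tag{2.6}$$
$$\tfrac12\|x-p\|^2+s\varphi(x)-sg_p(x)+\psi(x)\ge\tfrac14\|x-p\|^2.\tag{2.7}$$
*In particular, $t\ge-e$ and $|\chi(x)|+|\psi(x)|\le KD^2$.*

*Proof.* For (2.4), take $z=\rho$ in the first inequality of (2.3) and $z=y$ in the second, and use $|\langle Ax-Ay,\eta\rangle|\le e$.

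Put $X=s\|\xi\|$ and $Y=r\|\eta\|$. Since $\langle\xi,\eta\rangle\ge-e$,
$$D^2\ge X^2+Y^2-2LXY\ge(1-L^2)\max\{X,Y\}^2.$$
Also $D\|\eta\|\ge\langle d,\eta\rangle=S\|\eta\|^2+st\ge S\|\eta\|^2-LX\|\eta\|$, and $S^2e=LX\cdot S\|\eta\|$. This proves (2.5).

For (2.6), take $z=p$ in (2.3) and use $\langle Ax,x-p\rangle\ge g_p(x)$, $\langle Ay,y-p\rangle\ge0$ and $\langle Ay-\eta,\eta\rangle\le t+e$.

The first inequality of (2.6) gives $\frac12\|y-p\|^2\le\frac12\|x-p\|^2+s\varphi(x)-sg_p(x)$. By (2.4) and (2.5),
$$\psi(x)\ge-Sre+\tfrac12Ss\|\xi\|^2+D^2\ge\tfrac12\|x-y\|^2.$$
These two estimates imply (2.7). $\square$

Let $(x',s',r')$ be a second triple of the same kind. We mark its quantities with primes and write $\Delta$ for the primed value minus the unprimed one. By (2.3),
$$\langle Ax,\Delta y\rangle\ge\langle\xi,\Delta y\rangle,\qquad\langle Ax',\Delta y\rangle\le\langle\xi',\Delta y\rangle,\qquad\langle Ay,\Delta\rho\rangle\ge\langle\eta,\Delta\rho\rangle.$$
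Expanding and using the Lipschitz condition, we obtain
$$\Delta\langle Ax,x-y\rangle\le\langle Ax,\Delta x\rangle-\langle\xi,\Delta y\rangle+\mu\|\Delta x\|\|x'-y'\|,\tag{2.8}$$
$$\Delta\langle Ax,y-\rho\rangle\le\langle\xi',\Delta y\rangle-\langle\eta,\Delta\rho\rangle+\mu\|\Delta x\|\|y-\rho\|+\mu\|x'-y\|\|\Delta\rho\|.\tag{2.9}$$

The next lemma is the central estimate.

**Lemma 2.5.** *Let $\gamma>0$ and $\kappa:=2rs/S^2-\gamma-10L\ge0$. Take $x'=x-\gamma d$, $s'=s$ and $r'=r$. Then, for $p\in\Sigma$,*
$$\Delta\left(\tfrac12\|x-p\|^2+s\varphi+\psi\right)\le-\gamma sg_p(x)-\tfrac12\gamma\kappa D^2.\tag{2.10}$$
*Moreover, $D'\le1.01D$ and $\Delta\varphi\le KD^2$.*

*Proof.* We have $\|\Delta x\|=\gamma D$, $\|\Delta y\|\le\Lambda_s\|\Delta x\|$ and $\|\Delta\rho\|\le\Lambda_r\|\Delta y\|$. Since $\Lambda_r^2\Lambda_s^2\le1+L^2$,
$$\|\Delta\rho\|^2-\|\Delta y\|^2\le\gamma^2L^2D^2,\qquad\|\Delta\rho\|^2-\|\Delta x\|^2\le\gamma^2L^2D^2.\tag{2.11}$$
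From $d'=(1-\gamma)d-\Delta\rho$ and the convexity of $\|\cdot\|^2$,
$$D'^2-D^2\le\gamma^{-1}\left(\|\Delta\rho\|^2-\|\Delta x\|^2\right).\tag{2.12}$$
Note that $x'-y=(1-\gamma)s\xi-\gamma r\eta$. By (2.5), (2.11) and (2.12), each of $D'$, $\|x'-y'\|$, $\|y-\rho\|$, $\|x'-y\|$ and $\|\Delta\rho\|/\gamma$ is at most $1.01D$.

*The terms $\frac12\|x-p\|^2+s\varphi$.* Since $\Delta(\frac s2\|\xi\|^2)\ge\langle\xi,\Delta x-\Delta y\rangle$, (2.8) gives
$$\Delta\varphi\le-\gamma\langle Ax-\xi,d\rangle+1.01\gamma\mu D^2.$$
By (2.4), the right side is at most $\gamma r(t+e)+1.01\gamma\mu D^2\le KD^2$.

Next, $\langle d,x-p\rangle=s\langle\xi,x-p\rangle+r\langle\eta,y-p\rangle+rs\langle\xi,\eta\rangle$. So (2.6) and (2.4) give
$$\begin{aligned}\langle d,x-p\rangle+s\langle Ax-\xi,d\rangle&\ge sg_p(x)+rs\langle Ax,\eta\rangle-r^2(t+e)\\&\ge sg_p(x)+rs\|\eta\|^2-r^2t-rSe.\end{aligned}$$
Therefore
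$$\gamma^{-1}\Delta\left(\tfrac12\|x-p\|^2+s\varphi\right)\le-sg_p(x)+\tfrac\gamma2D^2-rs\|\eta\|^2+r^2t+rSe+1.01LD^2.\tag{2.13}$$

*The term $\psi$.* Since $\Delta x=\Delta y+s\Delta\xi$,
$$\langle\xi',\Delta y\rangle+\Delta\left(\tfrac s2\|\xi\|^2\right)=\langle\xi,\Delta x\rangle+\frac{\|\Delta x\|^2-\|\Delta y\|^2}{2s}.$$
Put $\omega=\gamma S/(2s)$. Then $0<\omega\le r/S<1$. By (2.9) and (2.12),
$$\begin{aligned}\Delta\psi\le{}&-\gamma S\langle\xi,d\rangle+S\|\eta\|\|\Delta\rho\|+2.04\gamma LD^2\\&+\gamma^{-1}\left[\omega\left(\|\Delta\rho\|^2-\|\Delta y\|^2\right)+(1-\omega)\left(\|\Delta\rho\|^2-\|\Delta x\|^2\right)\right].\end{aligned}$$
By (2.11), the second line is at most $\gamma L^2D^2$. By (2.11) and (2.5),
$$S\|\eta\|\|\Delta\rho\|\le\gamma\left(1+\tfrac12L^2\right)S\|\eta\|D\le\tfrac\gamma2\left(S^2\|\eta\|^2+D^2\right)+0.53\gamma L^2D^2.$$
With $\zeta=\xi-\eta$ we have $d=S\eta+s\zeta$, so
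$$D^2=S^2\|\eta\|^2+2sSt+s^2\|\zeta\|^2,\qquad\langle\xi,d\rangle=S\|\eta\|^2+(S+s)t+s\|\zeta\|^2.\tag{2.14}$$
Substituting, and using $S\ge s$ and $L\le1/20$, we get
$$\gamma^{-1}\Delta\psi\le-S^2t-\tfrac12s^2\|\zeta\|^2+2.2LD^2.\tag{2.15}$$

*The sum.* Add (2.13) and (2.15), and eliminate $\|\eta\|^2$ by the first identity of (2.14). The coefficient of $\|\zeta\|^2$ is $s^2(rs/S^2-1/2)<0$. Hence the left side of (2.10), divided by $\gamma$, is at most
$$-sg_p(x)-\left(\frac{rs}{S^2}-\frac\gamma2\right)D^2-mt+rSe+3.21LD^2,\qquad m=S^2-r^2-\frac{2rs^2}S.$$
Here $0\le m\le S^2-r^2$ and $t\ge-e$. Thus
$$-mt+rSe\le(S^2+rs)e\le\tfrac54S^2e\le1.38LD^2.$$
Since $3.21+1.38<5$, (2.10) follows. $\square$

**Lemma 2.6.** *For any two triples, let $\delta=\|\Delta x\|+(|\Delta s|+|\Delta r|)D$. Then*
$$\Delta\varphi\le\langle Ax,\Delta x\rangle+K\delta(D+\delta),\qquad\Delta\psi\le K\delta(D+\delta).$$

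*Proof.* By (2.3) and (2.1),
$$y=P_C(x-s'Ax+(\Delta s)\xi),\qquad\rho=P_C(y-r'Ay+(\Delta r)\eta).$$
Also $s'\Delta\xi=\Delta x-\Delta y-(\Delta s)\xi$ and $\|\xi\|,\|\eta\|\le KD$. Hence $\Delta y$, $\Delta\rho$, $\Delta d$ and $\Delta\xi$ have norm at most $K\delta$.

It follows that $\Delta(s\|\xi\|^2)$, $\Delta(D^2)$, and all terms on the right of (2.8) and (2.9) other than $\langle Ax,\Delta x\rangle$, are at most $K\delta(D+\delta)$ in absolute value. Finally, $\Delta\psi=S'\Delta\chi+\chi\,\Delta S+\Delta(D^2)$ and $|\chi|\le KD^2$. $\square$

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $A:C\to H$ be monotone and $\mu$-Lipschitz with $\Sigma=VI(C,A)\neq\emptyset$. (Monotonicity holds if $A$ is relaxed $(u,v)$-cocoercive with $v\ge u\mu^2$.) Let $f:C\to C$ be a contraction with coefficient $\alpha$. Starting from $x_1\in C$, define*
$$\begin{cases}y_n=P_C(x_n-s_nAx_n),\qquad\rho_n=P_C(y_n-r_nAy_n),\\x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\rho_n,\end{cases}\tag{3.1}$$
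*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $r_n,s_n\ge a>0$. Suppose that*

- (C1) *$\alpha_n+\beta_n+\gamma_n=1$ and $\liminf\gamma_n>0$;*
- (C2) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (C3) *$s_n\to s$ and $r_{n+1}-r_n\to0$;*
- (C4) *$\displaystyle\liminf_{n\to\infty}\left(\frac{2r_ns_n}{(r_n+s_n)^2}-\gamma_n-10\mu(r_n+s_n)\right)>0$;*
- (C5) *$\alpha\sqrt{1+s^2\mu^2}<1$.*

*Then $\{x_n\}$ converges strongly to the unique point $q$ with $q=Q_sf(q)$, which is the unique solution in $\Sigma$ of (1.3).*

For example, (C3) and (C4) hold when $\gamma_n=1/4$ and $r_n=s_n=s<1/(80\mu)$.

*Proof.* By Lemma 2.3(i) and (C5), $Q_sf$ is a contraction of $C$. So $q$ exists and is unique. Put
$$\theta=1-\alpha\Lambda_s>0,\qquad g=g_q,\qquad R_n=\|x_n-q\|,\qquad D_n=\|x_n-\rho_n\|.$$
By (C1) and (C4), there is $c>0$ such that, for large $n$, Lemma 2.5 applies to $(s_n,r_n,\gamma_n)$ with $\frac12\gamma\kappa\ge3c$. Let $\varphi_n,\psi_n$ be the functions associated with $(s_n,r_n)$.

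Fix a small $\varepsilon\in(0,\min\{1,s\})$ and set
$$V_n(x)=\tfrac12\|x-q\|^2+(s+\varepsilon)\varphi_n(x)-(s-\varepsilon)g(x)+\psi_n(x),\qquad E_n=V_n(x_n).$$
Below, the constants $K$ are independent of $n$ and $\varepsilon$. All inequalities hold from some index on, which may depend on $\varepsilon$. In particular, $|s_n-s|\le\varepsilon$.

*Step 1. Bounds for $E_n$.* We claim that
$$\tfrac14R_n^2\le E_n\le K(R_n+R_n^2).\tag{3.2}$$
The lower bound follows from (2.7), since $\varphi_n,g\ge0$. Both projection steps fix $q$, so $\|x_n-y_n\|,D_n\le KR_n$. Hence $\varphi_n(x_n)\le K(1+R_n)R_n$ and $\psi_n(x_n)\le KR_n^2$, which gives the upper bound.

*Step 2. The averaged projection steps.* Let $z_n=(1-\gamma_n)x_n+\gamma_n\rho_n$. Since $g$ is affine and nonnegative on $C$,
$$-(s-\varepsilon)\left(g(z_n)-g(x_n)\right)\le\gamma_ns_ng(x_n).$$
Also $0\le s+\varepsilon-s_n\le2\varepsilon$. For small $\varepsilon$, Lemma 2.5 therefore yields
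$$V_n(z_n)\le E_n-(3c-K\varepsilon)D_n^2\le E_n-2cD_n^2.\tag{3.3}$$

*Step 3. The viscosity term.* We have $x_{n+1}=z_n+\alpha_nh_n$, where $h_n=f(x_n)-x_n$ and $\|h_n\|\le K(1+R_n)$. Apply Lemma 2.6 to $(z_n,s_n,r_n)$ and $(x_{n+1},s_{n+1},r_{n+1})$. In that lemma, $D\le1.01D_n$ and, by (C3), $\delta\le K\alpha_n(1+R_n)+o(1)D_n$. We obtain
$$E_{n+1}\le V_n(z_n)+\alpha_n\langle h_n,\ z_n-q+(s+\varepsilon)Az_n-(s-\varepsilon)Aq\rangle+K\delta(D+\delta).$$
Replacing $z_n$ by $x_n$ in the inner product costs at most $K\alpha_n(1+R_n)D_n$. Since
$$2\alpha_n(1+R_n)D_n\le\alpha_n^{1/2}\left(D_n^2+\alpha_n(1+R_n)^2\right),$$
both this cost and $K\delta(D+\delta)$ are $o(1)\left(D_n^2+\alpha_n(1+R_n^2)\right)$. Put $k_n=(I+sA)x_n-(I+sA)q$. Together with (3.3), this gives
$$E_{n+1}\le E_n-cD_n^2+\alpha_n\langle h_n,k_n\rangle+K\varepsilon\alpha_n(1+R_n^2).\tag{3.4}$$

*Step 4. The sequence $\{x_n\}$ is bounded.* Let $m_n=s\langle Ax_n-Aq,x_n-q\rangle\ge0$. Then
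$$\langle x_n-q,k_n\rangle=R_n^2+m_n,\qquad R_n^2\|k_n\|^2\le R_n^2(\Lambda_s^2R_n^2+2m_n)\le(\Lambda_sR_n^2+m_n)^2.$$
With $b_n=\langle f(q)-q,k_n\rangle$, it follows that
$$\langle h_n,k_n\rangle\le\alpha(\Lambda_sR_n^2+m_n)-R_n^2-m_n+b_n\le-\theta R_n^2+b_n.$$
For small $\varepsilon$, (3.4) becomes
$$E_{n+1}\le E_n-cD_n^2+\alpha_n\left(-\tfrac\theta2R_n^2+b_n+K\varepsilon\right).\tag{3.5}$$
Since $|b_n|\le KR_n$ and $E_n\le K(1+R_n^2)$, we get $E_{n+1}\le(1-\alpha_n/K)E_n+K\alpha_n$. Thus $\{E_n\}$ is bounded, and by (3.2) so are $\{x_n\}$ and $\{b_n\}$.

*Step 5. If $D_{n_j}\to0$, then $\limsup_jb_{n_j}\le0$.* Passing to a further subsequence, we may assume that this upper limit is a limit and that $x_{n_j}\rightharpoonup p$. By (2.5), $x_{n_j}-y_{n_j}\to0$. Lemma 2.2(iii) with $w=f(q)$ gives $p\in\Sigma$ and
$$\lim_jb_{n_j}\le\langle f(q)-q,(I+sA)p-(I+sA)q\rangle\le0.$$

*Step 6. $x_n\to q$.* By (3.2), $E_n\le K(\sqrt\varepsilon+R_n^2/\sqrt\varepsilon)$, so $R_n^2\ge\sqrt\varepsilon E_n/K-\varepsilon$. Inserting this in (3.5) gives
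$$E_{n+1}\le\left(1-\frac{\sqrt\varepsilon}K\alpha_n\right)E_n-cD_n^2+\alpha_n(b_n+K\varepsilon).$$
Lemma 2.1 and Step 5 yield $\limsup R_n^2\le4\limsup E_n\le K\sqrt\varepsilon$. Neither $R_n$ nor $K$ depends on $\varepsilon$, so $R_n\to0$. $\square$

We now return to the full scheme (1.2).

**Theorem 3.2.** (i) *Let $C$ be a closed affine subspace, let $A$ be monotone and $\mu$-Lipschitz, let $\Omega\neq\emptyset$, and let $f:C\to C$ be any contraction. Assume (C1), (C2), $\limsup\gamma_n<1/4$ and $r_n=s_n=s\in(0,1/(2\mu)]$. Assume also that the $\lambda_{n,i}$ lie in a compact subset of $(0,1)$ and that $\lambda_{n,N}\le1/4$. Then the sequence (1.2) converges strongly to $q=P_\Omega f(q)$.*

(ii) *Let $2\le\dim C<\infty$, and suppose that $C$ is not affine. Let $u,\mu,r,s>0$ and $\lambda\in(0,1)$ be arbitrary. Consider (1.2) with $N=1$, $r_n=r$, $s_n=s$, $\lambda_{n,1}=\lambda$ and $\alpha_n+\beta_n+\gamma_n=1$. There are a relaxed $(u,u\mu^2)$-cocoercive $\mu$-Lipschitz mapping $A$, a nonexpansive $T_1$, a constant $f$ and a point $x_1\in C$ such that $\Omega\neq\emptyset$ and $x_n=x_1\notin\Omega$ for all $n$.*

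*Proof.* (i) After translating $C$ and composing $A$ with the orthogonal projection onto it, we may assume $C=H$. Let $d_n=x_n-\rho_n=s(Ax_n+Ay_n)$. Since $\|Ax_n-Ay_n\|\le\frac12\|Ax_n\|$, we have $s\|Ax_n\|\le\frac23\|d_n\|$ and $s\|Ax_n-Ay_n\|\le\frac13\|d_n\|$. Monotonicity and the parallelogram law give
$$\|\rho_n-q\|^2\le\|x_n-q\|^2+s^2\left(\|Ax_n\|^2+\|Ay_n\|^2\right)\le\|x_n-q\|^2+\tfrac59\|d_n\|^2.$$
As $\lambda_{n,N}\le1/4$, we also have $\|W_n\rho_n-q\|^2\le\|\rho_n-q\|^2-3\|\rho_n-W_n\rho_n\|^2$. Put
$$e_n=3\|\rho_n-W_n\rho_n\|^2+\tfrac34\|x_n-W_n\rho_n\|^2,\quad\gamma_n'=\frac{\gamma_n}{1-\alpha_n},\quad z_n=(1-\gamma_n')x_n+\gamma_n'W_n\rho_n.$$
By the Cauchy–Schwarz inequality, $\|d_n\|^2\le\frac53e_n$. For large $n$ we have $\gamma_n'\le1/4$, and so
$$\|z_n-q\|^2\le\|x_n-q\|^2+\gamma_n'\left(\tfrac59\|d_n\|^2-e_n\right)\le\|x_n-q\|^2-\tfrac2{27}\gamma_n'e_n.$$
Now $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n$. Hence $\|x_{n+1}-q\|\le\max\{\|x_n-q\|,\|f(q)-q\|/(1-\alpha)\}$, so $\{x_n\}$ is bounded, and
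$$\|x_{n+1}-q\|^2\le\left(1-(1-\alpha^2)\alpha_n\right)\|x_n-q\|^2-\tfrac2{27}\gamma_ne_n+2\alpha_n\langle f(q)-q,x_{n+1}-q\rangle.$$

Along any subsequence with $e_n\to0$, the vectors $Ax_n$, $x_n-W_nx_n$ and $x_{n+1}-x_n$ tend to $0$. Its weak cluster points lie in $\Sigma$ by Lemma 2.2(iii). They also lie in $\bigcap_iF(T_i)$. Indeed, along a further subsequence the weights converge in $(0,1)^N$. By [12, Lemma 2.5], $W_n$ then converges uniformly on bounded sets to a nonexpansive $W$ with $F(W)=\bigcap_iF(T_i)$, and $I-W$ is demiclosed. So $\limsup\langle f(q)-q,x_{n+1}-q\rangle\le0$ along the subsequence, and Lemma 2.1 gives $x_n\to q$.

(ii) We work in the affine hull of $C$. Take a boundary point nearest to some interior point, and make it the origin. A ball contained in $C$ touches the boundary at $0$; let $e_2$ be its inner unit normal there. As $t\downarrow0$, the sets $t^{-1}C$ increase. Their union lies in the half-space $\Pi=\{z:\langle z,e_2\rangle\ge0\}$ and contains its interior. Hence $P_{t^{-1}C}\to P_\Pi$ pointwise.

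Choose a unit vector $e_1\perp e_2$. Define a linear map by $Ae_1=\mu e_2$, $Ae_2=-\mu e_1$, and $A=\mu I$ on $\{e_1,e_2\}^\perp$. It is monotone and $\|Az\|=\mu\|z\|$, so it is relaxed $(u,u\mu^2)$-cocoercive. Also $0\in\Sigma$.

Let $0<\vartheta<s\mu$ and $x=t(e_1+\vartheta e_2)$, which lies in $C$ for small $t$. Let $\rho$ be the image of $x$ under the two projection steps, and put $z=\rho+(x-\rho)/\lambda$. With $\ell=1+s\mu\vartheta$, we find as $t\downarrow0$ that
$$\frac\rho t\to\ell e_1,\qquad\frac zt\to\ell e_1+\frac\vartheta\lambda(e_2-s\mu e_1),\qquad\frac{\|z\|^2-\|\rho\|^2}{t^2}\to-\frac{2\ell s\mu\vartheta}\lambda+\frac{\Lambda_s^2\vartheta^2}{\lambda^2}.$$
Fix $\vartheta$ so small that the last limit is negative. Then fix $t$ so small that $x,z\in C$ and $\|z\|<\|\rho\|$.

The mapping $T_1w=P_C\left(\langle w,\rho\rangle z/\|\rho\|^2\right)$ is a contraction fixing $0$, so $\Omega=\{0\}$. Since $T_1\rho=z$, we have $W_n\rho=\lambda z+(1-\lambda)\rho=x$. With $x_1=x$ and $f\equiv x$, the sequence (1.2) stays at $x\neq0$. $\square$

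**Corollary 3.3.** *Let $A:C\to H$ be monotone and $\mu$-Lipschitz, let $\Omega\neq\emptyset$, and let $W$ be the $W$-mapping of $T_1,\dots,T_N$ with fixed weights in $(0,1)$. Run (3.1) with $B=A+I-W$ in place of $A$, under the conditions of Theorem 3.1 with $\mu+2$ in place of $\mu$. Then $\{x_n\}$ converges strongly to the unique $q\in\Omega$ that satisfies the inequality in (1.3) for all $p\in\Omega$.*

*Proof.* The mapping $B$ is monotone and $(\mu+2)$-Lipschitz, and it equals $A$ on $F(W)=\bigcap_iF(T_i)$. So $\Omega\subset VI(C,B)$. If $z\in VI(C,B)$ and $p\in\Omega$, then
$$0\ge\langle Bz,z-p\rangle\ge\langle z-Wz,z-p\rangle\ge\tfrac12\|z-Wz\|^2.$$
Hence $z\in\Omega$. Thus $VI(C,B)=\Omega$, and Theorem 3.1 applies. $\square$

**Remark 3.4.** The following examples show in what sense Theorem 3.1 is sharp. Throughout, (C1) and (C2) hold. In (a)–(d), $H=\mathbb R^2$ and $A(\sigma,\tau)=\mu(-\tau,\sigma)$, which is relaxed $(u,u\mu^2)$-cocoercive for every $u>0$. In (a)–(c), $C=\{\tau\ge0\}$, so $\Sigma=[0,\infty)\times\{0\}$.

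(a) *The limit differs from the usual one.* By Lemma 2.3(ii), $Q_s(\sigma,\tau)=(\max\{\sigma+s\mu\tau,0\},0)$. For $f\equiv(0,1)$, the limit in Theorem 3.1 is $(s\mu,0)$, whereas $P_\Sigma(0,1)=(0,0)$.

(b) *Equality cannot be allowed in (C5).* Let $s_n=s$ and
$$f(\sigma,\tau)=\left(1+\Lambda_s^{-2}\max\{\sigma,0\}\right)(1,s\mu).$$
This is a contraction with coefficient $1/\Lambda_s$. Put $\ell(\sigma,\tau)=\sigma+s\mu\tau$. On the cone $0\le\tau\le s\mu\sigma$ we have $y=\rho=(\ell(x),0)$, and (3.1) preserves this cone. For $x_n=(\sigma_n,\tau_n)$ in the cone,
$$\ell(x_{n+1})=\ell(x_n)+\alpha_n(\Lambda_s^2-s\mu\tau_n).$$
If $\{x_n\}$ were bounded, then $\tau_{n+1}=\beta_n\tau_n+O(\alpha_n)$ would give $\tau_n\to0$, and therefore $\ell(x_n)\to\infty$. So $\{x_n\}$ is unbounded.

(c) *The condition $s_n\to s$ cannot be weakened to $s_{n+1}-s_n\to0$,* which suffices in [12]. Take $f\equiv(0,1)$, $\gamma_n=1/4$ and $r_n=s_n$. Let $s_n$ travel ever more slowly between two values in $(0,1/(80\mu))$. At each end, hold it constant until $x_n$ is close to the corresponding limit in (a). Theorem 3.1 ensures that each wait is finite, and the resulting sequence does not converge.

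(d) *The term $2rs/(r+s)^2$ in (C4) is the exact threshold for $\gamma_n$ as the steps tend to zero with a fixed ratio.* Take $C=\mathbb R^2=\mathbb C$, $f=0$ and constant $r,s,\gamma$. Then
$$x_{n+1}=\left(1-\alpha_n-\gamma rs\mu^2-i\gamma(r+s)\mu\right)x_n.$$
If $\gamma\ge2rs/(r+s)^2$, the modulus of this nonzero factor tends to a number larger than $1$. So the sequence diverges whenever $x_1\ne0$. We do not claim that the constant $10$ in (C4) is optimal.

(e) *No value $v<u\mu^2$ can be admitted.* Let $m=\min\{\mu,u\mu^2-v\}>0$, $C=\mathbb R\times\{0\}$ and $A(\sigma,0)=\sigma(-m,\sqrt{\mu^2-m^2})$. This mapping is relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz, and $\Sigma=\{0\}$. For $f=0$,
$$x_{n+1}=\left(\beta_n+\gamma_n(1+ms_n)(1+mr_n)\right)x_n,$$
which diverges whenever $x_1\neq0$ and $r_n,s_n\ge a>0$.

## REFERENCES

[1] H. Brezis, Équations et inéquations non linéaires dans les espaces vectoriels en dualité, *Ann. Inst. Fourier* 18 (1968) 115–175.

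[2] T. Chavdarova, M. Pagliardini, S.U. Stich, F. Fleuret, M. Jaggi, Taming GANs with Lookahead-Minmax, *ICLR* 2021, arXiv:2006.14567.

[3] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.* 53 (1992) 99–110.

[4] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.* 2013, Article ID 942315.

[5] H. Iiduka, W. Takahashi, Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings, *Nonlinear Anal.* 61 (2005) 341–350.

[6] R. Kraikaew, S. Saejung, Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces, *J. Optim. Theory Appl.* 163 (2014) 399–412.

[7] Yu. Malitsky, Projected reflected gradient methods for monotone variational inequalities, *SIAM J. Optim.* 25 (2015) 502–520.

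[8] T. Pethick, W. Xie, V. Cevher, Stable nonconvex-nonconcave training via linear interpolation, *NeurIPS* 2023, arXiv:2310.13459.

[9] S. Saeidi, Comments on relaxed $(\gamma,r)$-cocoercive mappings, *Int. J. Nonlinear Anal. Appl.* 1 (2010) 54–57.

[10] A. Sanyal, B.A.M. Sidahmed, R. Burkholz, T. Chavdarova, Frequency-based hyperparameter selection in games, *AISTATS* 2026, arXiv:2601.18409.

[11] H.K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002) 240–256.

[12] Q. Yuan, Strong convergence of a viscosity method for relaxed cocoercive variational inequalities and a finite family of nonexpansive mappings.

[13] M.R. Zhang, J. Lucas, J. Ba, G.E. Hinton, Lookahead optimizer: $k$ steps forward, 1 step back, *NeurIPS* 2019.
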